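# A Sharp Atom Threshold for Exchangeable Log-Concave Approximations of Power Law Partitions, Attained by BFRY Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-dimensional BFRY processes were introduced by Lee, James and Choi as tractable substitutes for power law priors. Their log-jumps are exchangeable and log-concave, which makes the update of the weights given the labels a convex problem. We determine how much can be gained by any other prior with these properties, allowing dependent jumps and arbitrary hyperpriors. Error is measured in total variation between the laws of the partition of $N$ observations. With $K$ atoms, the BFRY process approximates the normalized $\alpha$-stable process with error $O(N^{1-\alpha/2}K^{1-1/\alpha})$. For large $N$ and $K\le\exp(N^{\alpha/5})$, we prove a lower bound of the same order, capped at a constant, for every prior whose log-jumps have a Schur-concave density. In this class, order $N^{\alpha(2-\alpha)/(2-2\alpha)}$ atoms are therefore necessary and sufficient. The same threshold holds for normalized generalized gamma processes and for Pitman-Yor processes with positive concentration. It exceeds the sample size when $\alpha>2-\sqrt2$. An example shows that neither exchangeability nor the shape constraint can be dropped.

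## 1 Introduction

Priors built from the stable process (SP) and the generalized gamma process (GGP) produce about $N^\alpha$ clusters from $N$ observations, where $0<\alpha<1$. To use them in variational or gradient-based inference, one usually replaces the infinitely many jumps by $K$ jumps with an explicit density. Lee, James and Choi [1] did this with i.i.d. BFRY variables and proved convergence as $K\to\infty$, without a rate. Many other finite constructions have followed [2, 3, 4]. It is natural to ask whether a better jump law, a hyperprior, or dependence between the jumps would allow a much smaller $K$ at no cost in tractability.

In [1], tractable processes are called *ideal*, and the notion is deliberately left informal. A lower bound needs a precise property, and we use one that the BFRY process has: the vector of log-jumps has an exchangeable, log-concave density. Given the cluster labels, the posterior of the log-jumps is then log-concave. This is the standard setting for the gradient-based samplers suggested in [1], and it makes Gaussian variational inference for the log-jumps a concave maximization [5]. Our main lower bound holds in the larger class of Schur-concave densities. That class is closed under mixing, so it includes hierarchical priors. It also includes the renormalized size-biased and inverse-Lévy truncations of SP and GGP.

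Earlier error bounds for power law priors mainly concern truncations [6, 7, 8, 2]. They control the discarded mass, which has order $K^{1-1/\alpha}$, or the probability that an observation falls on a discarded atom. This gives an error of order $NK^{1-1/\alpha}$. The closest work on i.i.d. approximations is that of Nguyen et al. [3]. Their construction allows power laws, but their upper and lower error bounds concern processes with zero discount. Log-concavity on the logarithmic scale is known as multiplicative strong unimodality, and Simon [9] proved that the positive stable law has it exactly when $\alpha\le1/2$. We know of no earlier approximation lower bound over a shape-constrained class of priors of this kind.

We show that the BFRY error is at most of order $N^{1-\alpha/2}K^{1-1/\alpha}$, a factor $N^{\alpha/2}$ below the truncation bound. Our main result is the converse. For large $N$ and $K\le\exp(N^{\alpha/5})$, no Schur-concave prior improves on BFRY by more than a constant factor, even if it is tuned to $N$. At $\alpha=0.7$, the value used in the simulations of [1], every such prior needs about $N^{1.52}$ atoms to reproduce the law of a partition with about $N^{0.7}$ blocks.

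The proof rests on an inequality between the expected products of the numbers of blocks of sizes one, two and three. All Schur-concave priors satisfy it, the normalized SP satisfies it with equality, and a bound on the number of atoms forces a definite gap. We borrow the auxiliary variable of [10], the Good-Turing identity [11], and the basic notions of majorization [12].

## 2 Background

Fix $\alpha\in(0,1)$ and put $\gamma=1/\alpha-1$. Positive constants $c,C$ may change from line to line. They depend only on $\alpha$ unless stated otherwise.

### 2.1 Partitions and the normalized stable process

A *prior* $\mathsf Q$ is the law of a random probability vector. Drawing $N$ labels from this vector and grouping equal labels gives a partition of $\{1,\dots,N\}$, with law $\mathsf Q^N$. Define

$$d_N(\mathsf Q,\mathsf Q')=\sup_E|\mathsf Q^N(E)-\mathsf Q'^N(E)|.$$

This is nondecreasing in $N$. For mixture models with a common diffuse base measure, $d_N$ bounds the distance between the laws of the data for every likelihood, with equality when the sampled atoms are observed directly. It is thus the worst-case criterion used in [3].

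The *profile* of a partition is $m=(m_r)_{r\ge1}$, where $m_r$ counts the blocks of size $r$. Write $k=\sum_r m_r$ and $n=\sum_r rm_r$, and let $e_r$ be the profile with a single block, of size $r$. It is convenient to combine all sample sizes in one measure on nonempty profiles:

$$M_{\mathsf Q}(m)=\frac1n\,\mathsf Q^n(\text{the profile is }m).$$

Let $\mathsf P$ be the normalized SP, with Lévy density $\alpha s^{-\alpha-1}/\Gamma(1-\alpha)$. Multiplying this density by a constant does not change $\mathsf P$. We use the following facts from [13, Chapter 3], where $(x)_j$ is the rising factorial.

- A given partition with block sizes $n_1,\dots,n_k$ has probability
$$\frac{\alpha^{k-1}\Gamma(k)}{\Gamma(n)}\prod_{i=1}^k(1-\alpha)_{n_i-1}.\tag{1}$$
- Observation $n+1$ starts a new block with probability $\alpha k/n$, and joins a given block of size $r$ with probability $(r-\alpha)/n$.
- The ratio $k/n^\alpha$ converges almost surely to a positive finite limit, and $\mathbb E k^p\le C_pn^{\alpha p}$ for every $p>0$.

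Put $q_r=\alpha(1-\alpha)_{r-1}/r!$. Counting the partitions with a given profile turns (1) into

$$M_{\mathsf P}(m)=\frac{\Gamma(k)}{\alpha}\prod_r\frac{q_r^{m_r}}{m_r!}.\tag{2}$$

Direct calculation gives

$$3q_3=(2-\alpha)q_2,\qquad 2q_1q_2-6q_1q_3+4q_2^2=0.\tag{3}$$

We also need a routine variance bound, proved in the supplementary material.

**Lemma 1.** *Under $\mathsf P^n$, we have $\mathbb E(m_r-q_rk)^2\le Cn^\alpha$ for $r=1,2,3$.*

### 2.2 BFRY processes

A $\mathrm{BFRY}(\alpha)$ variable $J$ has density $\alpha s^{-\alpha-1}(1-e^{-s})/\Gamma(1-\alpha)$. For $u>0$, $\xi=u/(1+u)$ and integers $r\ge1$,

$$\varphi(u):=\mathbb Ee^{-uJ}=(1+u)^\alpha-u^\alpha,\qquad \mathbb E[J^re^{-uJ}]=\alpha(1-\alpha)_{r-1}u^{\alpha-r}(1-\xi^{r-\alpha}).\tag{4}$$

Let $\mathsf B_K$ be the prior obtained by normalizing $K$ independent copies of $J$. This is the finite-dimensional normalized SP of [1], since the scale factor used there cancels on normalization.

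### 2.3 Log-concave and Schur-concave priors

A Borel function $\pi:\mathbb R^\ell\to[0,\infty]$ is *Schur-concave* if it is symmetric in its coordinates and

$$x\mapsto\pi(t+x,t-x,y_3,\dots,y_\ell)$$

is nonincreasing on $[0,\infty)$ for all $t,y_3,\dots,y_\ell$. For $\ell=1$ there is no condition. Every symmetric function with convex superlevel sets is Schur-concave, and so is every mixture of such functions.

Consider priors obtained by normalizing $(e^{Y_1},\dots,e^{Y_\ell})$, where $\ell\le K$ and $Y$ has density $\pi$.

- $\mathcal L_K$ is the class of these priors with $\pi$ symmetric and log-concave.
- $\mathcal S_K$ is the class of all mixtures of these priors with $\pi$ Schur-concave. The dimension $\ell$ may vary within a mixture.

Then $\mathsf B_K\in\mathcal L_K\subset\mathcal S_K$. Indeed, the log-density of $\log J$ has derivative $-\alpha+s/(e^s-1)$ at $y=\log s$, and this is decreasing. Exponential tilting adds the concave term $-\tau e^y$ to the log-density, so the tilted BFRY priors of [1] also belong to $\mathcal L_K$.

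Given label counts $n_i$ with sum $N$, the log-likelihood $\sum_in_iy_i-N\log\sum_ie^{y_i}$ is concave. For priors in $\mathcal L_K$, the posterior of $Y$ given the labels is therefore log-concave.

### 2.4 The auxiliary variable

The auxiliary variable of [10, 1] turns a normalized model into a Poisson model. Given $\pi$, define

$$f(y)=\int_{\mathbb R}\pi(y_1-t,\dots,y_\ell-t)\,dt,\qquad\lambda_i=e^{y_i}.$$

If $\pi$ is Schur-concave, so is $f$. Let $(p_i)$ be the normalized weights. For counts $n_1,\dots,n_\ell\ge0$ with sum $n\ge1$,

$$\int\prod_i\lambda_i^{n_i}e^{-\lambda_i}f(y)\,dy=\mathbb E\int_0^\infty u^{n-1}e^{-u}\prod_ip_i^{n_i}\,du=\Gamma(n)\,\mathbb E\prod_ip_i^{n_i}.\tag{5}$$

Let $\mathbb E_\lambda$ refer to independent counts $n_i\sim\mathrm{Poisson}(\lambda_i)$, with profile $m$. By (5), every finitely supported function $g$ that vanishes at the empty profile satisfies

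$$\int\mathbb E_\lambda[g(m)]f(y)\,dy=\sum_mg(m)M_{\mathsf Q}(m).\tag{6}$$

## 3 Main Contributions

### 3.1 A motivating example

The following calculation explains the obstruction, although the proofs do not use it. Take one log-jump with a smooth, positive, log-concave density $h$, and set $w_r=\int e^{ry-e^y}h(y)\,dy$. After a Poisson count of $r$, the posterior mean of the jump is $w_{r+1}/w_r$. Integration by parts shows that the *discount*

$$r-w_{r+1}/w_r$$

is the posterior mean of $-h'/h$. This function is nondecreasing, and the posterior moves to the right as $r$ grows. The discount is therefore nondecreasing in $r$. Comparing $r=1$ with $r=2$ gives

$$w_1w_2-w_1w_3+w_2^2\ge0.$$

For the stable intensity $h(y)=e^{-\alpha y}$, the discount is $\alpha$ for all $r\ge1$, and equality holds. An intensity of finite mass has to fall away from $e^{-\alpha y}$ on the left. Log-concavity prevents it from making up for the lost small jumps elsewhere. We will quantify this loss without assuming independence.

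### 3.2 The optimal rate

Define

$$\varepsilon_{N,K}=N^{1-\alpha/2}K^{1-1/\alpha}=(K_N^*/K)^\gamma,\qquad K_N^*=N^{\frac{\alpha(2-\alpha)}{2(1-\alpha)}}.$$

**Theorem 1.**

*(i) For all $N,K\ge1$, we have $d_N(\mathsf B_K,\mathsf P)\le C\varepsilon_{N,K}$.*

*(ii) For all $N\ge4$, $K\ge1$ and $\mathsf Q\in\mathcal L_K$, we have $d_N(\mathsf Q,\mathsf P)\ge cK^{1-1/\alpha}$.*

*(iii) For each $\delta\in(0,1)$ there are $c_\delta>0$ and $N_0$, depending only on $\alpha$ and $\delta$, such that*

$$\inf_{\mathsf Q\in\mathcal S_K}d_N(\mathsf Q,\mathsf P)\ge\min\{1-\delta,\ c_\delta\,\varepsilon_{N,K}\}$$

*whenever $N\ge N_0$ and $1\le K\le\exp(N^{\alpha/5})$.*

Part (iii) is the main result. Together with (i), it shows that for any fixed error tolerance in $(0,1)$, the least adequate $K$ has order $K_N^*$, both for BFRY and for the best prior in $\mathcal S_K$. Part (ii) covers the limit $K\to\infty$ with $N$ fixed, in the smaller class $\mathcal L_K$.

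*Proof of (i).* Let $L$ be the likelihood ratio of $\mathsf B_K^N$ to $\mathsf P^N$. By (4), a partition with $k\le K$ blocks has $\mathsf B_K^N$-probability

$$\frac{K!\,\alpha^k\prod_i(1-\alpha)_{n_i-1}}{(K-k)!\,\Gamma(N)}\int_0^\infty u^{\alpha k-1}\varphi(u)^{K-k}\prod_{i=1}^k(1-\xi^{n_i-\alpha})\,du.$$

This is the collapsed likelihood of [1], integrated over $u$. Substitute $w=\xi^\alpha$, so that $\varphi(u)=(1+u)^\alpha(1-w)$ and $\alpha u^{\alpha-1}du=(1+u)^{1+\alpha}dw$. Dividing by (1) gives

$$L=\mathbb E_w\Big[(1-\xi)^{-(\alpha K+1)}\prod_{i=1}^k(1-\xi^{n_i-\alpha})\Big],\qquad w=\xi^\alpha\sim\mathrm{Beta}(k,K-k+1).\tag{7}$$

Put $x=\xi^{1-\alpha}=w^\gamma$. The formula for beta moments yields

$$(\alpha K+1)\,\mathbb E_w\xi=(\alpha k+1-\alpha)\,\mathbb E_wx,\qquad\mathbb E_ww^p\le C_p(k/K)^p.\tag{8}$$

Let $\Lambda(x)=-\log(1-x)-x$. For $r\ge2$, comparison of power series gives

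$$-\log(1-\xi^{r-\alpha})\le-\log(1-x^2)\le2\Lambda(x).$$

Apply Jensen's inequality to (7), and use $\log(1-\xi)\le-\xi$ and (8). This gives

$$1-L\le-\log L\le(m_1-\alpha k)\,\mathbb E_wx+2k\,\mathbb E_w\Lambda(x).$$

Suppose $k\le K/2$. We have $\Lambda(x)\le x^2(1-\log(1-x))\le Cx^2(1-w)^{-1/2}$, and $\mathbb E_w(1-w)^{-1}=K/(K-k)\le2$. By Cauchy-Schwarz and (8),

$$(1-L)_+\le C|m_1-\alpha k|(k/K)^\gamma+Ck(k/K)^{2\gamma}.$$

For $C$ large enough this also holds when $k>K/2$, since the left side is at most one. Take expectations under $\mathsf P^N$, using Cauchy-Schwarz, Lemma 1 and the moments of $k$. We obtain

$$d_N(\mathsf B_K,\mathsf P)=\mathbb E(1-L)_+\le C(\varepsilon_{N,K}+\varepsilon_{N,K}^2).$$

Since $d_N\le1$, the claim follows. $\square$

### 3.3 An inequality for pairs of jumps

Both lower bounds come from one inequality. For a Schur-concave $F:\mathbb R^2\to[0,\infty]$, define the symmetric bilinear form

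$$\langle a,b\rangle=\iint a(\lambda_1)b(\lambda_2)e^{-\lambda_1-\lambda_2}F(y_1,y_2)\,dy_1dy_2,\qquad W_{rs}=\langle\lambda^r,\lambda^s\rangle,$$

where $\lambda_i=e^{y_i}$.

**Lemma 2.** *Assume $W_{rs}<\infty$ for all integers $r,s\ge0$. For $\beta\in(0,1)$ and $\eta\in(0,1]$, let*

$$\chi(\lambda)=\frac\eta\beta\big\{(1+\lambda/\eta)^\beta-1\big\}.$$

*Then $0\le\chi(\lambda)\le\lambda$, and*

$$W_{12}-W_{13}+W_{22}\ \ge\ \big\langle\chi,(2-\beta)\lambda^2-\lambda^3\big\rangle+\tfrac12\eta^{1-\beta}\big(W_{22}-\tfrac14W_{23}\big)-\eta W_{02}.\tag{9}$$

*Proof.* The function $\chi$ is increasing and concave, with $\chi(0)=0$ and $\chi'(0)=1$. This gives the first claim. Set $a(\lambda)=\lambda-\chi(\lambda)$ and $b(\lambda)=\lambda^2$. The ratio

$$\frac{a(\lambda)}{b(\lambda)}=\int_0^1(1-s)\{-\chi''(s\lambda)\}\,ds$$

is nonincreasing, because $-\chi''$ is.

Fix $t$, put $\lambda_1=e^{t+x}$ and $\lambda_2=e^{t-x}$, and let

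$$\kappa(x)=\{a(\lambda_1)b(\lambda_2)-b(\lambda_1)a(\lambda_2)\}e^{-\lambda_1-\lambda_2}.$$

This function is odd, is nonpositive for $x\ge0$, and vanishes at infinity. Hence $\int_{-\rho}^\rho\kappa'(x)\,dx\le0$ for every $\rho\in[0,\infty]$. The superlevel sets of $x\mapsto F(t+x,t-x)$ are intervals centered at zero. Integrating over the level and over $t$ gives

$$\iint\kappa'(x)F(t+x,t-x)\,dx\,dt\le0.$$

The moment assumption makes this integral absolutely convergent, which justifies the changes of order.

Write $\mathcal Aa=\lambda a'-\lambda a$, so that $\frac{d}{dy}(ae^{-\lambda})=(\mathcal Aa)e^{-\lambda}$. After expanding $\kappa'$ and using the symmetry of $F$, the last inequality becomes $\langle a,\mathcal Ab\rangle\ge\langle\mathcal Aa,b\rangle$. Since $\mathcal A\lambda=\lambda-\lambda^2$ and $\mathcal Ab=2\lambda^2-\lambda^3$, this reads

$$W_{12}-W_{13}+W_{22}\ge\big\langle\chi,(2-\beta)\lambda^2-\lambda^3\big\rangle+\big\langle\beta\chi-\lambda\chi'+\lambda\chi,\ \lambda^2\big\rangle.$$

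It remains to bound the last term. First,

$$\beta\chi-\lambda\chi'=\eta\{(1+\lambda/\eta)^{\beta-1}-1\}\ge-\eta.$$

Second, $\chi(1)\ge\chi'(1)\ge\eta^{1-\beta}/2$, so concavity gives

$$\lambda\chi(\lambda)\ge\tfrac12\eta^{1-\beta}\min(\lambda^2,\lambda)\ge\tfrac12\eta^{1-\beta}(\lambda^2-\lambda^3/4).$$

These two bounds prove (9). $\square$

In the applications, the number of atoms enters through $W_{02}$. The exponent $1-1/\alpha$ comes from balancing the last two terms of (9), with $\beta$ close to $\alpha$.

*Proof of Theorem 1(ii).* It suffices to bound $d=d_4(\mathsf Q,\mathsf P)$. We may assume $d\le c_1K^{-\gamma}$, with a small $c_1$ to be chosen. Then $\ell\ge2$, since a single atom gives $d\ge\alpha$. Define

$$h(y_1)=\ell(\ell-1)\int\lambda_2e^{-\lambda_2-\dots-\lambda_\ell}f(y)\,dy_2\cdots dy_\ell,\qquad w_r=\int e^{ry-e^y}h(y)\,dy.$$

Marginals of log-concave functions are log-concave, by Prékopa's theorem [14]. So $h$ is log-concave, and Lemma 2 applies to $F(y_1,y_2)=h(y_1)h(y_2)$, with $W_{rs}=w_rw_s$.

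By (5), $w_0=\ell-1\le K$. For $r\ge1$, $w_r/r!$ is the probability of a given partition with two blocks, of sizes $r$ and $1$. Hence (1) gives

$$|w_r-\alpha(1-\alpha)_{r-1}|\le6d,\qquad r=1,2,3.$$

Take $\beta=2-w_3/w_2=\alpha+O(d)$, which lies in $(0,1)$ for small $c_1$. The first term on the right of (9) then vanishes. Also $W_{22}-W_{23}/4=(2+\beta)w_2^2/4\ge c$, and the left side of (9) is $O(d)$ by (3). Therefore

$$Cd\ge c\eta^{1-\beta}-C\eta K.$$

Let $\eta=(c_0/K)^{1/\alpha}$, with $c_0\le1$ so small that $Cc_0\le c/(2e)$. Since $K^{-\gamma}\log K$ is bounded, we can then choose $c_1$ so that $|\beta-\alpha|\log(1/\eta)\le1$. It follows that

$$Cd\ge(c/e-Cc_0)\eta^{1-\alpha}\ge c'K^{-\gamma}.\qquad\square$$

### 3.4 The lower bound for Schur-concave priors

Prékopa's theorem is not available for $\mathcal S_K$, and we now need the dependence on $N$. We apply Lemma 2 to two of the jumps, weighted by a smooth indicator that the counts of all the other jumps look like a sample from $\mathsf P$.

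*Proof of Theorem 1(iii).* Put $\sigma=N^{\alpha/2}$ and $\varepsilon=\varepsilon_{N,K}$. We may assume

$$\sigma^2\le K\le\exp(\sigma^{2/5}).\tag{10}$$

Indeed, $\mathcal S_K$ increases with $K$, and at $K=\lceil\sigma^2\rceil$ the claimed bound equals $1-\delta$ for large $N$.

**Step 1: a cutoff.** For $A\ge2$, define

$$z(m)=\frac1\sigma\Big\{\sum_{r=1}^3|m_r-q_rk|+\operatorname{dist}\big(k,[\sigma^2/A,A\sigma^2]\big)+\operatorname{dist}\big(n,[N/4,N/2]\big)\Big\}.$$

By Lemma 1 and the convergence of $k/n^\alpha$, we can fix $A$ so that, for large $N$,

$$\mathsf P^n(z\le A)\ge1-\delta/3\qquad\text{for all }n\in[N/4,N/2].\tag{11}$$

From now on, constants may depend on $\delta$, and $N$ is large in terms of $\alpha$ and $\delta$ only. Set

$$\omega=e^{-\sqrt\sigma},\qquad\bar G=\min\{1,e^{A-z}\},\qquad G=(\bar G-\omega)_+,\qquad\mathcal E=\{m:z(m)\le2\sqrt\sigma\}.$$

On $\mathcal E$ we have

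$$c\sigma^2\le k\le C\sigma^2,\qquad|m_r-q_rk|\le\sigma z\le2\sigma^{3/2}\quad(r\le3),\qquad N/5\le n\le N.\tag{12}$$

In particular, $\mathcal E$ is finite and $M_{\mathsf Q}(\mathcal E)\le\sum_{N/5\le n\le N}1/n\le C$ for every prior $\mathsf Q$.

Suppose $m'$ is obtained from $m$ by removing at most two blocks, each of size at most three. Then $|z(m')-z(m)|\le C/\sigma$. Consequently $G(m')=0$ unless $m\in\mathcal E$, and

$$|G(m')-G(m)|\le\frac C\sigma\bar G(m)\le\frac C\sigma\{G(m)+\omega\}.\tag{13}$$

**Step 2: a test statistic.** Define

$$g(m)=2m_1m_2G(m-e_1-e_2)-6m_1m_3G(m-e_1-e_3)+4m_2(m_2-1)G(m-2e_2).$$

This vanishes outside $\mathcal E$. On $\mathcal E$, replace each shifted $G$ by $G(m)$ using (13), and each $m_r$ by $q_rk$ using (12). The leading terms cancel by (3), leaving

$$|g|\le C\sigma^3(1+z)\bar G\le C\sigma^3.\tag{14}$$

By (2), for $r,s\ge1$,

$$\sum_mm_r(m_s-\mathbb I_{\{r=s\}})G(m-e_r-e_s)M_{\mathsf P}(m)=q_rq_s\sum_mk(k+1)G(m)M_{\mathsf P}(m).$$

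So (3) gives the exact identity $\sum_m gM_{\mathsf P}=0$. Write $d=d_N(\mathsf Q,\mathsf P)$. By (14), and since $d_n\le d_N$ for $n\le N$,

$$\sum_m gM_{\mathsf Q}=\sum_m g\,(M_{\mathsf Q}-M_{\mathsf P})\le C\sigma^3d.\tag{15}$$

**Step 3: the statistic under a Schur-concave prior.** Put $I=\sum_mGM_{\mathsf Q}$. We claim that every $\mathsf Q\in\mathcal S_K$ satisfies

$$\sum_m gM_{\mathsf Q}\ge c\sigma^3\varepsilon I-C\sigma^4\omega.\tag{16}$$

This inequality is preserved by mixing. We may thus assume that $\mathsf Q$ comes from one Schur-concave density on $\mathbb R^\ell$, with $\ell\le K$. If $\ell\le2$, then $M_{\mathsf Q}(\mathcal E)=0$ and (16) is trivial. Otherwise, let $m^-$ be the profile of the Poisson counts $n_3,\dots,n_\ell$, and define

$$F(y_1,y_2)=\ell(\ell-1)\int\mathbb E_\lambda[G(m^-)]f(y)\,dy_3\cdots dy_\ell.$$

The factor $\mathbb E_\lambda G(m^-)$ does not depend on $y_1,y_2$, so $F$ is Schur-concave.

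Use the conventions $m_0=\ell-k$ and $e_0=0$. Since $\lambda_i^re^{-\lambda_i}$ is $r!$ times the probability that $n_i=r$, symmetry and (6) give

$$W_{rs}=r!\,s!\sum_mm_r(m_s-\mathbb I_{\{r=s\}})G(m-e_r-e_s)M_{\mathsf Q}(m),\qquad r,s\ge0.\tag{17}$$

These are finite sums, so Lemma 2 applies. The left side of (9) is exactly $\sum_m gM_{\mathsf Q}$. We take $\beta=\alpha-\sigma^{-2/5}$ and bound the three terms on the right.

By (3), $4q_2^2-3q_2q_3=(2+\alpha)q_2^2>0$. Hence (12), (13) and (17) give

$$W_{22}-\tfrac14W_{23}\ge c\sigma^4I-C\sigma^3\omega,\qquad W_{02}\le CK\sigma^2(I+\omega).\tag{18}$$

The argument that gave (17) also gives

$$\big\langle\chi,(2-\beta)\lambda^2-\lambda^3\big\rangle=\int\mathbb E_\lambda\Big[\psi(m)\sum_{i:\,n_i=0}\chi(\lambda_i)\Big]f(y)\,dy,$$

where

$$\psi(m)=2(2-\beta)m_2G(m-e_2)-6m_3G(m-e_3).$$

On $\mathcal E$, (3) and (12) show that

$$2(2-\beta)m_2-6m_3=2\sigma^{-2/5}m_2+O(\sigma^{3/2})\ge c\sigma^{8/5}.$$

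By (13), it follows that $\psi\ge c\sigma^{8/5}G-C\sigma(G+\omega)\ge-C\sigma\omega$ on $\mathcal E$. Outside $\mathcal E$ we have $\psi=0$. Now use $0\le\chi(\lambda)\le\lambda$ and the Good-Turing identity

$$\mathbb E_\lambda\Big[\mathbb I_{\{m\in\mathcal E\}}\sum_{i:\,n_i=0}\lambda_i\Big]=\mathbb E_\lambda\big[m_1\mathbb I_{\{m-e_1\in\mathcal E\}}\big],$$

which holds because $\lambda_i\Pr(n_i=0)=\Pr(n_i=1)$. By (6) and (12), the integral of its right side against $f$ is at most $C\sigma^2$. Thus

$$\big\langle\chi,(2-\beta)\lambda^2-\lambda^3\big\rangle\ge-C\sigma^3\omega.\tag{19}$$

The constants in (18) and (19) do not depend on $\eta$. Choose $\eta=(c_0\sigma^2/K)^{1/\alpha}$ with $c_0\in(0,1]$. Then $\eta\le1$ and $\eta K=c_0\sigma^2\eta^{1-\alpha}$. Once $c_0\sigma^2\ge1$, (10) gives $\log(1/\eta)\le\sigma^{2/5}/\alpha$, and hence $\eta^{1-\beta}\ge e^{-1/\alpha}\eta^{1-\alpha}$. Substituting (18) and (19) in (9), we find

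$$\sum_m gM_{\mathsf Q}\ge(c-Cc_0)\eta^{1-\alpha}\sigma^4I-C\sigma^4\omega.$$

Fix $c_0$ so that $Cc_0\le c/2$. Since $\sigma\eta^{1-\alpha}=c_0^\gamma\varepsilon$, this proves (16).

**Step 4: comparison.** If $d\ge1-\delta$, there is nothing to prove. Otherwise, (11) gives $\mathsf Q^n(z\le A)\ge2\delta/3$ for all $n\in[N/4,N/2]$. Since $G\ge1/2$ on $\{z\le A\}$,

$$I\ge\frac\delta3\sum_{N/4\le n\le N/2}\frac1n\ge\frac\delta6.$$

Combining (15) and (16) now gives $d\ge c\varepsilon-C\sigma\omega$. By (10), $\varepsilon\ge\exp(-\sigma^{2/5}/\alpha)$, so $\sigma\omega=o(\varepsilon)$ uniformly in $K$. Hence $d\ge c_\delta\varepsilon$ for large $N$. $\square$

### 3.5 Generalized gamma and Pitman-Yor processes

For $\tau\ge0$, let $\mathsf P_\tau$ be the normalized GGP with Lévy density $\alpha s^{-\alpha-1}e^{-\tau s}/\Gamma(1-\alpha)$. By rescaling, every normalized GGP of index $\alpha$ has this form. Its approximation in [1], which we call $\mathsf B_{K,\tau}$, normalizes $K$ i.i.d. jumps whose law is that of $K^{-1/\alpha}J$ tilted by $e^{-\tau s}$.

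The Pitman-Yor process with discount $\alpha$ and concentration $b>0$ is the mixture of $\mathsf P_\tau$ over $\tau^\alpha\sim\mathrm{Gamma}(b/\alpha,1)$ [15, Proposition 21]. Its BFRY approximation is the same mixture of $\mathsf B_{K,\tau}$. All these approximations belong to $\mathcal S_K$.

**Corollary 1.** *Let $\mathsf P'$ be a fixed normalized SP, normalized GGP, or Pitman-Yor process with positive concentration, of index $\alpha$. Let $N\to\infty$, with $K=K(N)$.*

*(i) If $K/K_N^*\to0$, then $\inf_{\mathsf Q\in\mathcal S_K}d_N(\mathsf Q,\mathsf P')\to1$.*

*(ii) If $K/K_N^*\to\infty$, then the $d_N$-distance from $\mathsf P'$ to its $K$-atom BFRY approximation tends to $0$.*

*Proof.* Let $T$ be the total mass of the SP. The law of the GGP has density $e^{-\tau T}/Z$ with respect to that of the SP, where $Z=e^{-\tau^\alpha}$. So in every case the law of the infinite partition under $\mathsf P'$ is absolutely continuous with respect to its law under $\mathsf P$.

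(i) Take any sequence $\mathsf Q_N\in\mathcal S_K$. By Theorem 1(iii), there are events $E_N$ with $\mathsf Q_N^N(E_N)\to1$ and $\mathsf P^N(E_N)\to0$. Absolute continuity gives $\mathsf P'^N(E_N)\to0$.

(ii) Let $T_K=K^{-1/\alpha}\sum_{i\le K}J_i$. The tilted jumps have density $e^{-\tau T_K}/Z_K$ with respect to the untilted ones. By (4), $T_K\to T$ in law and $Z_K\to Z$.

We first show that $\hat T=N/k^{1/\alpha}$ satisfies $\hat T/T_K\to1$ in probability in the untilted model. Generate the labels by independent Poisson clocks whose rates are the jumps. The $N$th ring occurs at time $\Gamma_N/T_K$, where $\Gamma_N\sim\mathrm{Gamma}(N,1)$. The number $k(u)$ of clocks that have rung by time $u$ is binomial, with parameters $K$ and $1-\varphi(uK^{-1/\alpha})$.

Since $K/N^\alpha\to\infty$ and $1-\varphi(x)\sim x^\alpha$ at zero, $k(tN)/N^\alpha\to t^\alpha$ in probability for each $t>0$. By monotonicity this convergence is uniform on compact sets. Tightness of $\log T_K$ then gives the assertion. The same argument gives $\hat T/T\to1$ for the SP, where $k(u)$ is Poisson with mean $u^\alpha$.

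Both bounded densities can therefore be replaced by $e^{-\tau\hat T}/Z$, with $L^1$ error $o(1)$. This is a function of the partition, so

$$d_N(\mathsf B_{K,\tau},\mathsf P_\tau)\le Z^{-1}d_N(\mathsf B_K,\mathsf P)+o(1)\to0.$$

The Pitman-Yor case follows by convexity of $d_N$ and dominated convergence in $\tau$. $\square$

## 4 Examples

### 4.1 Priors covered by the lower bound

Besides the BFRY priors, $\mathcal L_K$ contains the priors with i.i.d. gamma, inverse Gaussian or Pareto jumps, and the exchangeable logistic-normal priors. It also contains the generalized BFRY priors of [2], whose jump density is proportional to

$$s^{-\alpha-1}e^{-\tau s}\Pr(X\le s)$$

for a gamma variable $X$. This is because $\log X$ has a log-concave density, and hence a log-concave distribution function.

The class $\mathcal S_K$ allows arbitrary hyperpriors on all of these, including on the discount and on the number of components up to $K$. It also contains the renormalized inverse-Lévy and size-biased truncations of SP and GGP. Given the next arrival time in the series, their $K$ retained jumps, taken in random order, are i.i.d. tilted Pareto and tilted BFRY variables, respectively [2, Theorem 3.1].

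### 4.2 Both hypotheses are needed

Let $\mathsf D_K$ be the prior with $2K$ atoms obtained by normalizing

$$(J_1,\dots,J_K,\alpha,\dots,\alpha),$$

where the $J_i$ are i.i.d. $\mathrm{BFRY}(\alpha)$. This uses the familiar device of replacing small jumps by their mean; see [16].

**Proposition 1.** *For all $N,K\ge1$, we have $d_N(\mathsf D_K,\mathsf P)\le CNK^{1/2-1/\alpha}$.*

*Proof.* We use the size-biased construction of [17, 2]. Mark each jump $s$ of the SP by an exponential time of rate $s$. The marks form a Poisson process of intensity $\alpha t^{\alpha-1}dt$. If $t_*$ is the $(K+1)$th smallest, then $t_*^\alpha\sim\mathrm{Gamma}(K+1,1)$. Multiply all jumps by $t_*$. Given $t_*$, they split into three independent groups:

- the first $K$, in random order, are i.i.d. $\mathrm{BFRY}(\alpha)$;
- the next is $\mathrm{Gamma}(1-\alpha,1)$;
- the rest form a Poisson process of intensity $t_*^\alpha\,\alpha s^{-\alpha-1}e^{-s}/\Gamma(1-\alpha)$.

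Let $S$ be the sum of the first group. Let $R$ and $V$ be the sum and the sum of squares of all the other jumps. Then $(R,V)$ is independent of $S$, with $\mathbb ER=\alpha K+1$, $\operatorname{Var}R\le CK$ and $\mathbb EV\le CK$.

We have $\varphi(u)\le e^{-cu^\alpha}$ on $[0,1]$ and $\varphi(u)\le\alpha u^{\alpha-1}$ on $[1,\infty)$. So for large $K$,

$$\mathbb ES^{-2}=\int_0^\infty u\varphi(u)^K\,du\le CK^{-2/\alpha}.$$

Use the same first $K$ jumps in both priors. The probabilities that a draw lands among them differ by at most $|R-\alpha K|/S$. Couple the draws so that, outside this discrepancy, they either receive the same one of these $K$ labels or both land elsewhere. If no discrepancy occurs, the partitions agree unless two draws that land elsewhere share an atom. Thus

$$d_N(\mathsf D_K,\mathsf P)\le N\,\mathbb E\frac{|R-\alpha K|}{S}+N^2\,\mathbb E\frac{V+\alpha^2K}{S^2}\le C(x+x^2),\qquad x=NK^{1/2-1/\alpha}.$$

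Since $d_N\le1$, the claim follows. Bounded $K$ is absorbed in the constant. $\square$

So $K\gg N^{2\alpha/(2-\alpha)}$ suffices for $\mathsf D_K$. For every $\alpha$, this is a smaller power of $N$ than $K_N^*$, because $4(1-\alpha)<(2-\alpha)^2$.

For given $N$ and $K$, replacing the constant jumps by independent log-normal variables concentrated near $\alpha$ changes the error by an arbitrarily small amount. The log-jumps then have a log-concave density that is not exchangeable. Permuting them at random gives an exchangeable density with the same partition law. Hence neither log-concavity alone nor exchangeability alone implies the lower bound.

### 4.3 Kingman processes

The Kingman process of [1] has $K$ i.i.d. positive stable jumps. Its partition is obtained by assigning the blocks of a $\mathsf P$-partition uniformly to $K$ cells and merging blocks that share a cell. Its error is therefore at most $\mathbb Ek^2/K\le CN^{2\alpha}/K$.

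For $\alpha>2/3$, this beats the threshold $K_N^*$, so the shape constraint matters even among i.i.d. processes. For $\alpha>1/2$, comparison with Theorem 1(ii) shows that the logarithm of a positive stable variable cannot have a log-concave density. This agrees with Simon's theorem [9].

## 5 Conclusion

Among priors with Schur-concave log-jumps, the BFRY process reproduces the normalized stable partition of a large sample, to any fixed tolerance, with the fewest atoms possible up to a constant factor. Dependence, hyperpriors and tuning to the sample size do not change the order $K_N^*$. For $\alpha>2-\sqrt2$, this order exceeds $N$. A more economical approximation has to give up exchangeability or the shape constraint.

The lower bound concerns the partition, or equivalently the worst-case likelihood. A particular smooth mixture kernel may need fewer atoms. The result also makes no claim that inference is hard outside $\mathcal S_K$. We have not determined the optimal constants, treated stable-beta feature models, or removed the restriction $K\le\exp(N^{\alpha/5})$ from Theorem 1(iii). That restriction does not affect the threshold.

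## Supplementary Material: Proof of Lemma 1

Let $X_r=m_r-q_rk$ for $r=1,2,3$, and put $X_0=0$. Let $\Delta X_r$ be the change in $X_r$ when observation $n+1$ is added. We use the prediction rule of Section 2.1, together with $q_1=\alpha$ and $(r-1-\alpha)q_{r-1}=rq_r$ for $r\ge2$. Conditionally on the first $n$ observations, $\Delta X_r$ has mean

$$\frac{(r-1-\alpha)X_{r-1}-(r-\alpha)X_r}{n}.$$

Moreover $|\Delta X_r|\le2$. The change is zero unless the observation starts a block or joins one of size at most three, which has conditional probability at most $4k/n$. Hence $\mathbb E(\Delta X_r)^2\le Cn^{\alpha-1}$.

Write $v_r(n)=\mathbb EX_r^2$. Since $2x(ay-bx)\le a^2y^2/(2b)$ for $b>0$, we obtain

$$v_r(n+1)\le v_r(n)+\frac Cn\,v_{r-1}(n)+Cn^{\alpha-1}.$$

Starting from $v_0=0$ and summing over $n$ gives $v_r(n)\le Cn^\alpha$, successively for $r=1,2,3$. $\square$
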